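# Oblivious Sampling with Secret Weights: The Limits of Constant Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a trusted execution environment (TEE) can sample a dataset kept in external memory while hiding both the sampled indices and the sampling weights. Sasy and Ohrimenko showed that uniform sampling from $n$ elements has constant overhead when private memory holds $M=n^{1/c}$ elements. We let the distribution change with every draw, provided that no element has probability above $\kappa/n$.

For a read-only dataset we achieve constant overhead for all $\kappa\le M/\log^4 n$, with storage $\tilde O(n^{1+\eta})$ for any fixed $\eta>0$. This range is optimal up to polylogarithmic factors when elements are indivisible and draw boundaries are visible: no polynomial storage gives constant overhead once $\kappa/M=(\log n)^{\omega(1)}$. In the same model, the optimal overhead for $\kappa/M=n^{\Omega(1)}$ is $\Theta(\sqrt{\log n})$. If drawn elements may be modified, the optimal overhead is $\Theta(1+\log\kappa)$ for elements of at least polylogarithmic size.

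Overhead counts element transfers, amortized over at least as many draws as there are storage cells. Our algorithms evaluate the weights inside the TEE and also move polylogarithmically many bits of bookkeeping per draw.

## 1 Introduction

Analysis of sensitive data often runs on samples, and privacy amplification by sampling needs the sample to stay secret. A TEE protects the content of the data, but its host sees which addresses of external memory are accessed. Sasy and Ohrimenko [1] closed this gap for sampling without replacement and for Poisson sampling. They replicate each element as many times as it will be sampled and shuffle the replicas obliviously. With private memory $n^{1/c}$ this takes $O(c)$ accesses per sampled element, whereas general oblivious RAM (ORAM) has overhead $\Theta(\log n)$ [6, 7].

Their method depends on knowing the samples in advance. We ask how far constant overhead extends to queries for which this fails:

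- *Weighted sampling.* Importance sampling and adaptive stratification favour some elements over others.
- *Secret, changing weights.* The weights may depend on a private model, and hence on the elements drawn so far.
- *Write-back.* A query may update a drawn element, for example its individual privacy budget [11].

**Skew.** The *skew* of a distribution $p$ on $[1,n]$ is $n\max_i p(i)$. It is $1$ for the uniform distribution and $n$ for a point mass. If the skew is at most $\kappa$, rejection sampling on top of [1] has overhead $O(\kappa)$, and an ORAM has overhead $O(\log n)$. We know of no earlier bound better than $O(\min\{\kappa,\log n\})$.

**Read-only datasets.** The classical lower bounds say nothing here. The bound of Goldreich and Ostrovsky [2] is a constant when private memory is polynomial, and that of Larsen and Nielsen [7] needs writes. We find a threshold where the skew equals the size of private memory. Below it, replication and shuffling still give constant overhead. Polynomially above it, the cost for indivisible elements is $\Theta(\sqrt{\log n})$.

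**Write-back.** Replicas become stale when elements change. Uniform sampling nevertheless keeps constant overhead, but every doubling of the skew now has a price.

**Contributions.** In the model of §2:

**(i)** We give a read-only sampler with constant overhead and storage $\tilde O(n^{1+\eta})$ for skew up to $M/\log^4 n$.

**(ii)** We prove a lower bound for indivisible elements that holds for every polynomial storage size. It shows that the range in (i) is optimal up to polylogarithmic factors.

**(iii)** We match this lower bound, at $\Theta(\sqrt{\log n})$, when the skew exceeds $M$ by a polynomial factor.

**(iv)** We show that write-back costs $\Theta(1+\log\kappa)$ for elements of at least polylogarithmic size. Here the lower bound allows arbitrary encodings.

## 2 Notation and Background

The dataset has $n$ elements of $B$ bits, with keys in $[1,n]$. Private memory holds $O(M)$ elements, where $M=\Theta(n^{1/c})$ for a constant $c>1$. External memory has $S$ element-sized cells. Logarithms are binary, *negligible* means $n^{-\omega(1)}$, and $n$ is large. We fix a parameter $\lambda=\Theta(\log^4 n)$. For convenience, $n$, $M$, $\lambda$ and the public skew bound $\kappa$ are powers of two.

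**Samplers.** In a *draw*, a query supplies a distribution $p$ of skew at most $\kappa$. The sampler returns a key $i\sim p$ and its element before the next distribution is supplied. We assume that $p$ can be evaluated and sampled inside the TEE. As in [1], private computation is not charged, and we treat its arithmetic as exact.

With *write-back*, the query gives a new value for element $i$ before the draw ends, and later draws must return the newest value. Otherwise the sampler is *read-only*. The number of draws $T$ is polynomial in $n$.

**Obliviousness.** The *trace* lists the addresses read and written during each draw, so draw boundaries are visible. In the *ideal experiment*, each key is drawn afresh from the supplied distribution, and the trace comes from an independent simulator that knows only the public parameters.

A sampler is *oblivious* if, for every adaptive choice of queries, the joint distribution of queries, keys and trace is negligibly close to the ideal one. We treat encryption and pseudorandom functions and permutations as ideal.

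**Overhead.** An *access* moves one element or dummy between the two memories. The overhead is at most $t$ if $T$ draws take at most $tT$ accesses in expectation, whatever the queries.

Keys, counters and pointers are *bookkeeping* and are counted separately. Our algorithms keep theirs in an ORAM with small cells, at a cost of $\mathrm{polylog}(n)$ bits per draw (Appendix B). Their bounds therefore also hold for total traffic once $B$ exceeds a fixed power of $\log n$.

Elements are *indivisible* if each cell and each private slot holds one element or a dummy, and an element can be returned only from a private slot. Copying is allowed. This is the balls-and-bins model of [2]. The algorithms of [1] and ours belong to it.

**Data-oblivious tools.** We use two known results, both with negligible failure probability.

- An array of $N\le\mathrm{poly}(n)$ cells can be obliviously shuffled with $O(N\lceil\log N/\log M\rceil)=O(N)$ accesses and $O(N)$ storage [3, 4]. Any secret permutation can be applied at the same cost: tag the cells with their destinations, shuffle, and reveal the tags.
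- An ORAM hides adaptive accesses to $\mathrm{poly}(n)$ cells with overhead $O(\log^2 n)$, linear storage and polylogarithmic private memory [5].

A *pool* is a shuffled array of replicas and dummies. If no cell is read twice, each read goes to a uniformly random unread position, whichever replica or dummy is wanted [2]. A pool thus reveals only its size and the times at which it is built and read.

**Tail bound.** Let $X$ be a sum of indicators. Suppose their probabilities, conditioned on the earlier indicators, are bounded by numbers that sum to at most $\mu$. Then $\mathbb E e^X\le e^{(e-1)\mu}$, so
$$\Pr[X\ge 2\mu+x]\le e^{-x-\mu/4}\qquad(x\ge0).\tag{1}$$

## 3 Cost of Sampling with Secret Weights

Fix $\eta\in(0,1]$. The upper bounds below include set-up and hold for all polynomial $T\ge S$. Their constants depend on $c$ and $\eta$.

**Theorem 1.** *For $\kappa\le M/\log^4 n$ there is an oblivious read-only sampler with overhead $O(1)$ and storage $S=\tilde O(n^{1+\eta})$.*

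**Theorem 2.** *Let $2M\le\kappa\le n$, $\Delta=\log(\kappa/M)$, and $n\le S\le T\le n^C$ for a constant $C$. Suppose an oblivious read-only sampler for indivisible elements has $M$ private slots, storage $S$ and overhead $t\ge1$. Then*
$$t=\Omega\!\left(\sqrt{\frac{\Delta}{\log\big(2(\log n)/\Delta\big)}}\right),$$
*with a constant depending only on $C$. This holds even if set-up is free and bookkeeping is private, free and unlimited.*

The bound is $\omega(1)$ for $\kappa/M=(\log n)^{\omega(1)}$, and it is $\Omega(\sqrt{\log n})$ for $\kappa/M=n^{\Omega(1)}$. The latter is tight.

**Theorem 3.** *For every $\kappa\le n$ there is an oblivious read-only sampler for indivisible elements with overhead $O(\sqrt{\log n})$ and storage $S=\tilde O(n^{1+\eta})$.*

**Theorem 4.** *(a) For every $\kappa\le n$ there is an oblivious sampler with write-back, overhead $O(1+\log\kappa)$ and storage $S=O(n)$.*

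*(b) Let $B\ge12\log n$ and $T\ge2n$. Consider an oblivious sampler with write-back that has $O(MB)$ bits of private memory and encodes its data arbitrarily, in cells large enough to hold an address. It moves $\Omega(B(1+\log\kappa))$ bits per draw in expectation.*

| | $\kappa=1$ | $\kappa\le M/\log^4 n$ | $\kappa\ge M\,n^{\Omega(1)}$ |
|---|---|---|---|
| Read-only, indivisible elements | $\Theta(1)$ [1] | $\Theta(1)$ | $\Theta(\sqrt{\log n})$ |
| Write-back | $\Theta(1)$ | $\Theta(1+\log\kappa)$ | $\Theta(\log n)$ |

*Table 1: Optimal overhead with polynomial storage, under the assumptions of Theorems 1–4.*

We do not determine the exact read-only overhead between the last two columns. The results are asymptotic, and we have not optimized constants.

## 4 Oblivious Sampling Algorithms

### 4.1 Oblivious replication ahead of demand

We first consider a sequence of *reads*, each of which names a key. The goal is to have unread replicas waiting for whichever key comes next.

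As a warm-up, take one pool with equally many replicas of every element. Repeated reads of one key use up its replicas when only a $1/n$ fraction of the pool has been consumed. Instead we keep pools at many time scales and let the faster ones favour recently read keys. Any one pool can still run out of a key, but a constant fraction of them always have it.

**Preliminaries.** Let $h=\lceil8/\eta\rceil$ and $\Lambda=\lceil(1+\eta)\log n\rceil$. For each *level* $j\in[0,\Lambda]$, cut the sequence of reads into *$j$-periods* of length $\lambda2^j$. At the start of a $j$-period, key $i$ receives a quota
$$r_\Lambda(i)=\frac{h^2\lambda2^\Lambda}{n},\qquad r_j(i)=\frac{r_{j+1}(i)+h\,w_j(i)}{2+1/h}\quad(j<\Lambda).\tag{2}$$
Here $w_j(i)$ counts the reads of $i$ in the enclosing $(j+1)$-period before this $j$-period began.

Let $y_j(i)$ count the reads of $i$ so far in the current $j$-period. A level $j<\Lambda$ is *stocked* for $i$ if $y_j(i)+\lambda\le r_j(i)$. Lemma 1 in Appendix A shows that for every read sequence, at all times:

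- **(Q1)** $\sum_i r_j(i)\le h^2\lambda2^j$ for every level $j$;
- **(Q2)** every key has at least $\eta\Lambda/4$ stocked levels.

**Example.** A key that has never been read is stocked only at the top levels, where its share of the initial quota is still at least $\lambda$. A key that is read at every step soon exhausts that share. However, after a first half in which it was always read, the second half of a $(j+1)$-period gives it quota at least $h\lambda2^j/3$. Level $j$ then stays stocked throughout that half.

**Description.** A master copy of the dataset is kept in an ORAM. Each read will use a given level with conditional probability at most $\theta$, for a parameter $\theta\ge1/\Lambda$. Put $z=\lceil2\theta\lambda\rceil$.

At the start of each $j$-period, for $j<\Lambda$, we build a pool. Key $i$ gets $\lfloor r_j(i)/\lambda\rfloor$ *packets* of $z$ replicas each. By (Q1) we can pad to exactly $h^22^j$ packets. Each packet, real or dummy, takes one ORAM operation and $z$ writes. We then add $z2^j$ dummies and shuffle.

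If level $j$ is stocked for $i$, a read of $i$ is entitled to packet number $\lfloor y_j(i)/\lambda\rfloor+1$ of that key. This packet exists because the level is stocked.

Our first use of these pools is $\mathsf{batchread}$, which receives the $\lambda$ keys of a $0$-period together. It assigns each read in turn to a uniformly random stocked level, so (Q2) allows $\theta=4/(\eta\Lambda)$. It then reads exactly $z$ cells from every pool: an unread replica for each read assigned there, and dummies for the rest.

**Correctness.** At most $\lambda$ reads are entitled to a packet. By (1), the packet runs out with probability at most $e^{-\theta\lambda/4}$. The same bound covers the event that $\mathsf{batchread}$ assigns more than $z$ reads to one level. Since $\theta\lambda=\Omega(\log^3n)$, the total failure probability is negligible.

**Security and performance.** All pool sizes and all building and reading times of $\mathsf{batchread}$ are fixed, and no cell of a pool is read twice. Hence it is oblivious for adaptively chosen keys.

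Building a level-$j$ pool takes $O(2^j(\log^2n+z))=O(\theta\lambda2^j)$ accesses. Maintaining all levels therefore costs $O(\theta\Lambda)$ per read, with storage $\tilde O(n^{1+\eta})$. In particular, $\mathsf{batchread}$ has amortized cost $O(\lambda)$ per call.

### 4.2 Oblivious sampling with skew below the memory size

We now prove Theorem 1. To use $\mathsf{batchread}$, we must fetch elements before their distributions are known. Rejection sampling can do this, but it discards about $\kappa$ elements per draw. We use a way of drawing in which every fetched element is kept until it is returned.

**Preliminaries.** We use the following known coupling [12, 13]. Give each key an independent rate-one Poisson process of *points* at heights in $(0,\infty)$. To draw from $p$, lower the points of each key $i$ at speed $p(i)$ until some point reaches $0$. Remove that point and output its key.

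The first point of key $i$ arrives after an exponential time of rate $p(i)$. Hence the output has distribution $p$, and the elapsed time is an independent exponential of mean one. By memorylessness, the remaining points again form independent rate-one processes, independent of all outputs and elapsed times so far. The procedure is therefore exact for adaptively chosen distributions.

**Description.** Let $H=\kappa\lambda/(2n)$. The algorithm keeps the points of height at most $H$, called the *window*, in private memory together with their elements. It generates a higher point only when that point crosses height $H$. Key $i$ crosses at rate $p(i)$, so crossings occur at total rate one and their keys have distribution $p$.

> **Algorithm 1.** Oblivious sampling for $\kappa\le M/\log^4n$.
>
> 1. Generate the window. Fetch its elements with $\kappa$ padded calls to $\mathsf{batchread}$.
> 2. For each block of $\lambda/4$ draws:
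>    1. For each draw, lower the points and add those that cross $H$, until a point reaches $0$. Remove it and return its key and element.
>    2. At the end of the block, call $\mathsf{batchread}$ on the keys of the added points, padded to $\lambda$ keys. Attach the elements to their points.

**Correctness.** For each block, the following hold except with probability $e^{-\Omega(\lambda)}$.

- The block lasts less than $\lambda/2$ time units, since its duration is a sum of $\lambda/4$ independent exponentials of mean one.
- At most $\lambda$ points cross $H$ in these $\lambda/2$ time units.
- The window starts the block with at most $\kappa\lambda$ points, since its size is Poisson with mean $nH=\kappa\lambda/2$.

No point moves faster than $\kappa/n$, so each point falls by less than $H$ during the block. A point added during the block therefore cannot reach $0$ in it. Every returned point thus has its element attached.

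**Security and performance.** The only accesses are those of $\mathsf{batchread}$, which is called at fixed times and hides its keys. The cost is $O(\lambda)$ per $\lambda/4$ draws. The window takes $O(\kappa\lambda)=O(M)$ private slots. This proves Theorem 1. ∎

**Observations.** If the weights change only between batches of at least $\lambda$ draws, $\mathsf{batchread}$ alone gives constant overhead for any skew. The threshold at $M$ concerns weights that may change with every draw.

### 4.3 Oblivious sampling with arbitrary skew

For Theorem 3 we draw $i\sim p$ privately and must read key $i$ at once. We try a few random levels and handle the rare failures with a shallow hierarchy.

**Description.** Let $\rho=2^{\lceil\sqrt{\log n}\rceil}$ and $f=\lceil(4/\eta)\ln(2\lambda\rho)\rceil=O(\sqrt{\log n})$. Maintain the pools of §4.1 with $\theta=f/\Lambda$.

After $i$ is fixed, choose $f$ levels independently and uniformly from $[0,\Lambda-1]$. Read one cell from each distinct chosen level: a replica if the level is stocked for $i$, and a dummy otherwise. The read is a *miss* if no chosen level is stocked. By (Q2), its conditional probability of missing is at most
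$$(1-\eta/4)^f\le\frac1{2\lambda\rho}.$$

Let $D=O(\sqrt{\log n})$ be the least integer with $\rho^D\ge\lambda n$. For $l\in[1,D]$, keep a *reserve pool* that is rebuilt from the master copy every $\rho^l$ reads. It has $\rho^l/\lambda$ places for replicas, padded as needed, and $\rho^l$ dummies.

For $l<D$, it holds one replica of each key that missed during the preceding $\rho^{l+1}$ reads. Reserve pool $D$ holds every key. Private memory caches the elements returned by the last $\rho$ reads.

Every read takes one cell from each reserve pool. These are dummies unless the read is a miss. Suppose key $i$ misses and its previous miss was $a$ reads ago, with $a=\infty$ if there was none. If $a\le\rho$, use the cache. Otherwise take the replica from the largest $l\le D$ with $\rho^l<a$.

**Correctness.** By (1), except with negligible probability, each interval of $\rho^{l+1}$ reads has at most $\rho^l/\lambda$ misses, so the replicas fit. Likewise, level $j$ is chosen at most $z2^j$ times per period, so its dummies suffice.

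The reserve pool used for a miss was built after the previous miss of $i$, because $\rho^l<a$. It contains $i$, because $a\le\rho^{l+1}$ or $l=D$. That replica is unread, because $i$ has not missed since.

**Security and performance.** The chosen levels are independent of the keys. All other times and sizes are fixed, and no cell of a pool is read twice.

The levels cost $O(\theta\Lambda)=O(f)$ per read. Rebuilding reserve pool $l$ costs $O(\rho^l+(\rho^l/\lambda)\log^2n)=O(\rho^l)$, so the reserve pools cost $O(D)$ per read. Their storage is $O(\lambda\rho n)$. This proves Theorem 3. ∎

### 4.4 Oblivious sampling with write-back

For Theorem 4(a), divide the draws into *periods* of length $L$. The top levels of a hierarchical ORAM serve the first draw of each key in a period. Repeated draws are served by forwarding the element along a route known in advance.

If $\kappa>n^{1/4}$, take $L=\lambda$ and serve repeated draws from private memory. Otherwise take $L=n/(2\kappa^2)$. In both cases $D=\log(n/L)=O(1+\log\kappa)$.

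**First draws.** As in [2], level $l\in[0,D]$ is either empty or a pool with $2^lL$ places for elements and $2^lL$ dummies. Initially level $D$ holds the dataset. Every draw appends its new value to a log for the period.

After period number $k$, let $l\le D$ be largest such that $2^l$ divides $k$. Build level $l$ from the log and the lower levels, and from level $D$ itself if $l=D$. Keep only the newest version of each key, and empty the log and the lower levels. This takes one oblivious permutation of $O(2^lL)$ cells.

Each draw reads one cell from every nonempty level. The first draw of a key in a period reads its newest version, and all other reads take dummies. Once a version is read it is superseded, so no cell of a pool is read twice. Level $l$ lasts $2^l$ periods, so its dummies suffice. The cost is $O(D+1)$ per draw.

**Candidates.** For $\kappa\le n^{1/4}$, fix independent uniform keys $a_1,\dots,a_R$ at the start of a period, where $R=2\kappa L$. We call their positions *slots*. A draw continues along the slots, accepting $a_s$ with probability $np(a_s)/\kappa$, until it accepts one.

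Each slot is accepted with probability $1/\kappa$, whatever $p$ is. The accepted key has distribution $p$ and is independent of the number of slots used. Except with negligible probability, $R$ slots suffice for $L$ draws.

**Repeated draws.** Group the slots into $K=n/(\kappa^2\lambda)$ blocks of $\kappa\lambda$ slots, numbered from $0$. Elements drawn or received in a block stay in private memory until the block ends. Each is then sent to the next block of the period that has its key as a candidate, if there is one. By induction, every repeated draw finds the newest value in private memory.

A message has *class* $j$ if its sender and receiver lie in opposite halves of an aligned group of $2^{j+1}$ blocks. The number of class-$j$ messages sent or received by a block is at most the number of its slots whose key also occurs in the opposite half. Given the keys of that half, this is a sum of independent indicators with mean at most
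$$\kappa\lambda\cdot\frac{2^j\kappa\lambda}{n}=\frac{\lambda2^j}{K}.$$
By (1), except with negligible probability it is at most
$$\mu_j=\left\lceil\frac{2\lambda2^j}{K}+\frac{\lambda}{\log n}\right\rceil,\qquad\text{and}\qquad\sum_{j<\log K}\mu_j=O(\lambda).$$

Each block in a first half writes its class-$j$ messages as a bundle padded to $\mu_j$ cells. When that half ends, one oblivious permutation regroups its $2^j\mu_j$ cells into padded bundles by receiver. Each block in the second half reads its bundle when it starts.

**Security and performance.** The times at which blocks begin depend only on the numbers of slots used by the draws. These numbers are independent geometric variables, independent of the queries and outputs, so the simulator can generate them. Everything else consists of fixed-size bundles, oblivious permutations and pool reads.

Forwarding costs $O(K\lambda)=O(L)$ per period. By (1), a block has at most $2\lambda$ accepted slots except with negligible probability, so it holds $O(\lambda)$ elements privately. The total storage is $O(n)$. This proves Theorem 4(a). ∎

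## 5 Lower Bounds

### 5.1 Read-only sampling

We prove Theorem 2. A draw with few accesses reads cells from only a few ranges of age, and obliviousness prevents these ranges from depending on the queries. We find ranges that often occur together and construct weights for which cells of those ages are almost useless.

**Preliminaries.** Let $d=\lceil2t\rceil$ and $\Gamma=\log(2(\log n)/\Delta)\ge1$. Suppose, for a contradiction, that
$$d^2\Gamma\le\alpha\Delta\tag{3}$$
for a small constant $\alpha>0$ depending on $C$.

A *copy* is the content of a cell at the start of a draw. We identify it by the cell and the last earlier draw $s$ that wrote to it, with $s=0$ for set-up. There are at most $ST$ such identifiers, and the expected number of copies is at most $S+tT\le dT$.

Draw $\tau$ *reads* the copy if it reads the cell before overwriting it. The copy's *age* is then $\tau-s$. The trace determines which copies each draw reads, and their ages. A draw must return an element that was in private memory at its start or is in a copy that it reads.

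Let $\beta=2^{\lceil\Delta/(4d)\rceil}$. An age $a$ lies in *band* $\lfloor\log_\beta a\rfloor$. There are at most $5dC(\log n)/\Delta$ bands. The number $N$ of sets of at most $d$ bands therefore satisfies
$$N\le\big(5eC(\log n)/\Delta\big)^d=2^{O(d\Gamma)}.$$

Put $q=1/(8N)$ and $x=4\ln T$, and let $\phi$ be the largest power of two not exceeding $q/(d^2\beta x)$. Since $\log x=O(\Gamma+\log\Delta)$, (3) gives
$$(d+1)\log\frac1\phi\le\frac\Delta2+O(d^2\Gamma+d\log\Delta)\le\frac\Delta2+O(\sqrt\alpha)\,\Delta.$$
For small enough $\alpha$ we obtain
$$\phi^{d+1}\ge M/\kappa,\qquad\text{and hence}\qquad q\ge\phi\ge n^{-1/2}.\tag{4}$$

**Many draws use the same bands.** Run the sampler with the uniform distribution in every draw. In expectation, at least $T/2$ draws read at most $d$ copies. So there is a set $\mathcal J$ of at most $d$ bands such that, in expectation, at least $T/(2N)=4qT$ draws read only copies with ages in those bands. Call such draws *trapped*.

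The fraction of trapped draws is a function of the trace. By obliviousness, for every choice of queries,
$$\mathbb E[\text{number of trapped draws}]\ge(4q-n^{-\omega(1)})\,T.\tag{5}$$

**The weights.** Write $\mathcal J=\{j_1>\dots>j_r\}$, where $r\le d$. We maintain random sets
$$[1,n]=A_0\supseteq A_1\supseteq\dots\supseteq A_r\supseteq A^*.$$
At the first draw, and every $\beta^{j_g}$ draws thereafter, $A_g$ is chosen afresh as a uniform subset of $A_{g-1}$ of relative size $\phi$. The sets stay nested because the shorter periods divide the longer ones.

For every draw, $A^*$ is a fresh uniform subset of $A_r$ of relative size $\phi/M$, and $p$ is uniform on $A^*$. By (4), $|A^*|\ge n/\kappa\ge1$. Thus all sizes are integers, the skew is at most $\kappa$, and $|A_r|\ge1/\phi$. Except with negligible probability, every output lies in its set $A^*$.

We now bound the number of trapped draws that the sampler can serve.

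**Private memory serves few draws.** The set $A^*$ is chosen after the private memory at the start of the draw is fixed. It contains one of those at most $M$ elements with probability at most $M\cdot\phi/M\le q$. Hence private memory serves at most $qT$ draws in expectation.

**Few copies are useful.** Call a copy written in draw $s$ *useful* if, for some $g$, its element belongs to one of the sets $A_g$ chosen at draws $s+1,\dots,s+\beta^{j_g+1}$.

There are at most $d\beta$ such sets. Each is chosen after the copy is written, so it contains the element with conditional probability at most $\phi$. The number $U$ of useful copies therefore satisfies
$$\mathbb E\,U\le d\beta\phi\cdot dT\le qT/x.$$

Suppose a trapped draw is served by a copy. The copy's age lies in $[\beta^{j_g},\beta^{j_g+1})$ for some $g$. The current set $A_g$ was therefore chosen after the copy was written, and fewer than $\beta^{j_g+1}$ draws after. This set contains the output, so the copy is useful.

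**A copy cannot be reused often.** Let $n_v$ be the number of draws that read copy $v$. Let $G$ be the event that, for every $v$, no key is output by more than $x+2\phi n_v$ of these draws. This event depends only on the outputs and the trace.

In the ideal experiment, condition on the trace and on all choices of $A_1,\dots,A_r$. The outputs are then independent, and each is uniform on its current set $A_r$, which has at least $1/\phi$ keys. By (1) and a union bound, $G$ fails with probability at most $nSTe^{-x}\le1/T$. In the real experiment it fails with probability at most $1/T+n^{-\omega(1)}$.

A copy holds a single element. On $G$, the useful copies therefore serve at most $xU+2\phi\sum_v n_v$ draws. This has expectation at most $qT+2\phi tT\le2qT$.

**Conclusion.** Adding the contributions gives
$$\mathbb E[\text{number of trapped draws}]\le\big(3q+1/T+n^{-\omega(1)}\big)\,T.$$
Since $q\ge n^{-1/2}$ and $T\ge n$, this contradicts (5). Thus (3) fails, and $d\le3t$ gives Theorem 2. ∎

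**Observations.** The weights above do not depend on the outputs or the trace. Given $\mathcal J$, both tests in the proof run in polynomial time, so the bound also covers computational obliviousness.

Sampling with $\kappa=n$ is the same problem as online read-only ORAM. Theorems 2 and 3 thus determine its overhead to be $\Theta(\sqrt{\log n})$ in our balls-and-bins model, with private memory $n^{1/c}$ and polynomial storage.

### 5.2 Sampling with write-back

We prove Theorem 4(b) by adapting the information transfer argument of [7, 17]. Let cells and addresses have $b$ bits.

Consider the powers of two $s\in[n/\kappa,n]$ for which private memory has at most $sB/12$ bits. There are $\Omega(1+\log\kappa)$ of them, since $c>1$. Fix one, and let $I,I'$ be the two halves of an aligned interval of $2s$ draws. Let $X$ count the probes in $I'$ to a cell whose previous probe was in $I$.

Make every draw uniform on $[1,s]$, and write back independent uniform values. In the ideal experiment, each of these keys is drawn in both halves with probability at least $(1-1/e)^2>0.39$. By bounded differences and obliviousness, at least $s/3$ keys are drawn in both halves with probability $1-o(1)$.

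Fix all randomness except the $s$ values written back in $I$. If there are at least $s/3$ common keys and $bX\le sB/24$, these values can be encoded by the following data:

- the private memory at the end of $I$;
- the addresses of the $X$ cells and their contents at that time;
- the keys drawn in $I$;
- the values written in $I$, omitting the last value of each common key.

The decoder simulates the draws before $I$, and then simulates $I'$ using the first two items. This reveals the common keys and the omitted values.

Each of the first three items takes at most $sB/12$ bits, and the last takes at most $2sB/3$. So $sB$ uniform bits are encoded in $11sB/12+O(\log(sB))$ bits, which is possible only with probability $o(1)$.

Hence $bX>sB/24$ with probability $1-o(1)$. Since $X$ is a function of the trace, the same holds when every draw is uniform on $[1,n]$.

In that execution, different intervals count different probes, because a probe and its predecessor determine the interval. Each $s$ gives at least $T/(4s)$ intervals and so contributes $\Omega(TB)$ bits in expectation. Summing over $s$ proves the theorem. ∎

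## 6 Related work

The closest work is that of Sasy and Ohrimenko [1]. We use their idea of replicating and then shuffling, and Appendix B uses their idea of relabelling a template. Halevi and Kushilevitz [9] introduced random-index ORAM, which is the case $\kappa=1$ with write-back, and gave hierarchical and tree-based schemes for it. Pancake [14] replicates keys according to an estimated access distribution, and Cloak [15] optimizes ORAM heuristically for a fixed temporal distribution. Our guarantees hold for all adaptive weights of the given skew.

Pools, hierarchies and the first ORAM lower bound are due to Goldreich and Ostrovsky [2]. Unbalanced hierarchies, as in §4.3, appear in [10]. Weiss and Wichs [8] asked whether a logarithmic lower bound holds for online reads. They gave a sublogarithmic construction that assumes very good sorting circuits and locally decodable codes, which is a barrier to lower bounds for arbitrary encodings. Theorems 2 and 3 address their question for indivisible elements and polynomial private memory. Grouping cells by age goes back to the chronogram method [16], which Persiano and Yeo [18] applied to differentially private RAM with writes.

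The coupling in §4.2 is known as the modified next reaction method [12] and as soft local times [13]. Our contribution there is its use for oblivious prefetching. Bounded skew is the smoothness condition studied in [19]. The principle that an arbitrary sequence is predictable at many time scales, which motivates (2), appears in Drucker's work [20].

## A Details of Oblivious Replication (§4.1)

**Lemma 1.** *For every read sequence, the quotas (2) satisfy (Q1) and (Q2) at all times.*

*Proof.* Property (Q1) holds at level $\Lambda$. Since $\sum_iw_j(i)\le\lambda2^j$, downward induction gives
$$\sum_ir_j(i)\le\frac{2h^2\lambda2^j+h\lambda2^j}{2+1/h}=h^2\lambda2^j.$$

For (Q2), fix a key and a time, and omit them from the notation. Define
$$\Phi_j=r_j+h(y_j+\lambda).$$
Since $y_{j+1}=w_j+y_j$, equation (2) yields
$$\Phi_{j+1}=(2+1/h)\,r_j+h(y_j+\lambda)=\Phi_j+(1+1/h)\,r_j.$$
As $r_j\le\Phi_j$, we always have $\Phi_{j+1}\le2(1+1/h)\Phi_j$. If level $j$ is not stocked, then $\Phi_j>(1+h)r_j$, and so $\Phi_{j+1}\le(1+1/h)\Phi_j$.

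At the two ends, $\Phi_0\le h^2\lambda+2h\lambda\le2h^2\lambda$ and $\Phi_\Lambda\ge h^2\lambda2^\Lambda/n$. If $u$ levels are stocked, it follows that
$$\frac{2^\Lambda}{2n}\le2^u(1+1/h)^\Lambda.$$
Now $\Lambda-\log n\ge\eta\Lambda/2$ and $\log(1+1/h)\le0.19\eta$. Hence $u\ge0.31\eta\Lambda-1\ge\eta\Lambda/4$ for large $n$. ∎

## B Details of Bookkeeping (§4)

Bookkeeping consists of balanced search trees with entries of $\mathrm{polylog}(n)$ bits, stored in the ORAM of [5]. Each task is padded to a public bound on its number of operations, so it reveals nothing further. It suffices to show that these bounds amount to $\mathrm{polylog}(n)$ operations per draw.

**Read-only samplers.** We store the nonzero counts $w_j(i)$ and $y_j(i)$, and delete them when their periods end. Any quota can be computed from $O(\Lambda)$ of these counts.

To build a level-$j$ pool we need the keys with $r_j(i)\ge\lambda$. By (2), each such key has $r_{j+1}(i)\ge\lambda$ or $w_j(i)>0$. By (Q1), the list of the level above and the stored counts supply $O(\lambda2^j)$ candidates. This is a constant number per read of the period.

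For each pool we store where each packet starts in the unshuffled array and how much of it has been used. The pool's pseudorandom permutation converts this to an address. The reserve pools need only an index of their keys, the list of recent misses, and the last miss of each key. The window of §4.2 stays in private memory.

**Write-back.** We store the location of the newest version of each key. Each oblivious permutation can be computed with $\mathrm{polylog}(n)$ operations per cell.

It remains to find the next slot with a given key without storing all $R=2\kappa L$ candidates. Following [1], we draw the pattern of repetitions first and then relabel it. Let $u_1,\dots,u_R$ be independent and uniform in $[1,n]$, let $\pi$ be a uniform permutation of $[1,n]$, and set
$$a_s=\pi(\min\{u_s,s\}).$$
Both $u_s$ and $\pi$ are evaluated privately from short keys.

Every label $\min\{u_{s'},s'\}$ used before slot $s$ is less than $s$. So slot $s$ repeats each earlier label with probability exactly $1/n$, and otherwise gets a new one. This is the repetition pattern of independent uniform keys. After relabelling by $\pi$, the keys $a_s$ are therefore independent and uniform.

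A slot can repeat an earlier label only if $u_s<s$. The expected number of such slots is at most $R^2/(2n)=L$. By (1), there are at most $2L$ of them except with negligible probability. We insert their pairs $(u_s,s)$ into a search tree at the start of the period. One successor query then finds the next slot with a given label.
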